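# Subject-specific noise in linear mixed models: lower bounds and the critical number of visits

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear mixed model observed on $N$ subjects at times $0,\Delta,\dots,J\Delta$. Dion (2014) showed that a slope density of Sobolev regularity $b$ can be estimated at the rate $N^{-2b/(2b+1)}$ of direct observation once $J\Delta\gtrsim N^{1/(2b+1)}$, provided that all subjects share one noise law. We study how far this extends when each subject has its own unknown noise law, depending arbitrarily on its random effects. Errors are i.i.d. within a subject and sub-Gaussian with a known bound, and $J\Delta\ge1$. An explicit pair of models with the same data distribution gives a lower bound for every $J$. For fixed $J$ and $\Delta\ge1$, the minimax $\mathbb L^2$-risk is of order $N^{-2b/(2b+1)}+\Delta^{-2bD/(b+D)}$, where $D=(J+1)!$. For growing $J$ we locate a transition to within six visits. If $(J-3)!\ge\log N$, the direct rate is attainable exactly when $J^{3/2}\Delta\gtrsim N^{1/(2b+1)}$, a condition which is necessary even for known Gaussian noise. If $(J+3)!\le\log N$, the direct rate requires $J\Delta/N^{1/(2b+1)}$ to exceed every power of $\log N$. The estimators adapt to $b$.

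**Keywords.** Extrapolation, heterogeneous noise, linear mixed models, minimax lower bounds, nonparametric estimation.

## 1 Introduction

We observe subjects $k\in\{1,\dots,N\}$ at the times $t_j=j\Delta$, $j\in\{0,\dots,J\}$, with $J\ge1$, according to

$$Y_{k,j}=\alpha_k+\beta_kt_j+\epsilon_{k,j}.\tag{1}$$

Besides its intercept and its slope, subject $k$ carries a probability law $G_k$ on $\mathbb R$. The triples $(\alpha_k,\beta_k,G_k)$ are i.i.d. and unobserved. Given these triples, the errors are independent and $\epsilon_{k,j}$ has law $G_k$. The laws $G_k$ are uniformly sub-Gaussian, and the dependence between $G_k$ and $(\alpha_k,\beta_k)$ is unrestricted. The target is the density $f_\beta$ of the slopes.

This formulation allows, for instance, patients whose condition evolves quickly to have more dispersed or more skewed measurements than the others. The distribution of the data is then no longer a convolution, and there is no single noise distribution to be estimated and removed.

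With a common noise law, Comte and Samson (2012) estimate $f_\beta$ by deconvolution. Dion (2014) observed that a long follow-up removes the ill-posedness. Over a Sobolev ball of regularity $b$, her estimators reach the mean integrated squared error (MISE) $N^{-2b/(2b+1)}$, which we call the *direct rate*, as soon as

$$J\Delta\gtrsim N^{1/(2b+1)}.\tag{2}$$

No regularity of the noise is needed, and for $J\ge4$ its law can be estimated. Noise which varies with the individual effect has been treated in long panels by bias corrections of fixed order (Jochmans and Weidner, 2019; Okui and Yanagi, 2019).

Since the noise enters Dion's bounds only through a constant, one may ask whether it needs to be common to the subjects at all. We show that the answer depends on the factorial of the number of visits. For fixed $J$, condition (2) is no longer sufficient. The direct rate holds if and only if

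$$\Delta\gtrsim N^{(1+b/(J+1)!)/(2b+1)}$$

(Theorem 8). Condition (2) remains insufficient as long as $(J+3)!\le\log N$. Once $(J-3)!\ge\log N$, it becomes sufficient, and it can be weakened by a factor $\sqrt J$ and no more (Theorem 9). The critical number of visits is thus the inverse factorial of $\log N$, up to an additive constant. It is equivalent to $\log\log N/\log\log\log N$.

Two constructions give these results. The first is a pair of models which generate the same data and have well separated slope densities (Theorem 6). The second is an extrapolation to zero noise along the permutations of one contrast. The main difficulty is to make this extrapolation stable. We obtain an extrapolation error of order $\exp(-(J-3)!)$ with bounded weights, at the noise level of the least squares slope (Theorem 4).

Section 2 contains the estimators and their risk bounds. Section 3 gives the lower bounds and the main theorems. Earlier work is discussed in Section 4, and limitations in Section 5. Section 6 contains the proofs.

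## 2 Construction of the estimators, risk bounds and adaptive results

We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R)$, $f^*(u)=\int e^{iux}f(x)dx$ for the Fourier transform and $\star$ for convolution. We set

$$n=J+1,\qquad D=n!,\qquad T=J^{3/2}\Delta,\qquad m_N=N^{1/(2b+1)}.$$

The set of permutations of $\{0,\dots,J\}$ is $\mathfrak S$. For $b,L>0$ we consider the following assumptions.

**(A1)** $f_\beta$ belongs to $\mathcal A_b(L)=\{f\in\mathbb L^1\cap\mathbb L^2:\int|f^*(u)|^2(1+u^2)^bdu\le L\}$.

**(A2)** Almost surely, $\int e^{\lambda x}G_k(dx)\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

Assumption (A1) gives $\|f_\beta\|^2\le L/(2\pi)$. Assumption (A2) implies that $G_k$ is centered. Any other known sub-Gaussian bound reduces to (A2) by dividing the data and $\Delta$ by a constant. The minimax risk is

$$\mathcal R(N,J,\Delta)=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f_\beta\|^2,$$

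where the supremum is over all laws of $(\alpha_1,\beta_1,G_1)$ satisfying (A1) and (A2).

### 2.1 Estimator using permuted contrasts

Let $\theta\in\mathbb C^n$ satisfy $\sum_j\theta_j=0$ and $\sum_j|\theta_j|^2=1$. For $\sigma\in\mathfrak S$, put $a_\sigma=\sum_j\theta_j\sigma(j)$. When $a_\sigma\neq0$, define

$$Z_{k,\sigma}=\frac1{a_\sigma\Delta}\sum_{j=0}^J\theta_jY_{k,\sigma(j)}=\beta_k+\frac{W_{k,\sigma}}{a_\sigma\Delta},\qquad W_{k,\sigma}=\sum_{j=0}^J\theta_j\epsilon_{k,\sigma(j)}.\tag{3}$$

The normalized differences of Dion (2014) arise from $\theta=(-1,1,0,\dots,0)/\sqrt2$.

The law of $(\beta_k,W_{k,\sigma})$ does not depend on $\sigma$. Hence (3) shows the same unknown contamination at several known levels $1/(a_\sigma\Delta)$, and we can extrapolate to the level zero.

A *scheme* consists of a contrast $\theta$, a number $A>0$, and complex weights $w_\sigma$ indexed by $\Sigma=\{\sigma:a_\sigma\ne0\}$, not all zero. For a cut-off $0<m\le A\Delta$, the estimator is

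$$\hat f_m(x)=\frac1{2\pi}\int_{-m}^me^{-iux}\,\frac1N\sum_{k=1}^N\Psi_k(u)\,du,\qquad\Psi_k(u)=\sum_{\sigma\in\Sigma}w_\sigma e^{iuZ_{k,\sigma}}.\tag{4}$$

It may be complex valued. Taking its real part can only reduce the loss.

### 2.2 Risk bound

Let $\varrho\ge0$ satisfy $\mathbb P(\varrho>y)=e^{-y^2/2}$, and let $\mu_r=4\,\mathbb E\varrho^r$. With $x_\sigma=A/a_\sigma$, we attach to a scheme the quantities

$$\Lambda=\sum_{\sigma\in\Sigma}|w_\sigma|e^{4|x_\sigma|^2},\qquad c_r=\sum_{\sigma\in\Sigma}w_\sigma x_\sigma^r-\mathbf 1_{r=0},\qquad B(y)=\sum_{r\ge0}|c_r|\frac{\mu_r}{r!}y^r.$$

Here $\Lambda$ measures the stability of the extrapolation, and the finite function $B$ on $[0,1]$ measures its error. Let $f_m$ be defined by $f_m^*=f_\beta^*\mathbf 1_{[-m,m]}$.

**Proposition 1.** *Under (A1) and (A2), for every scheme and every $0<m\le A\Delta$,*

$$\mathbb E\|\hat f_m-f_\beta\|^2\le\|f_m-f_\beta\|^2+\|f_\beta\|^2B^2\Big(\frac m{A\Delta}\Big)+\Lambda^2\frac mN .$$

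The first term is at most $Lm^{-2b}/(2\pi)$, and the last has the order of the variance in direct density estimation. The middle term is due to the unknown noise. Its control requires no smoothness of the dependence of $G_k$ on $\beta_k$.

### 2.3 Adaptive selection of $m$ and oracle risk bound

Let $\bar m=\min(N,A\Delta)$ and $\mathcal M=\{2^{-l}\bar m:l=0,\dots,\lceil\log_2N\rceil\}$. We select

$$\hat m\in\operatorname*{argmin}_{m\in\mathcal M}\{-\|\hat f_m\|^2+\operatorname{pen}(m)\},\qquad\operatorname{pen}(m)=16\Lambda^2\frac mN+8LB^2\Big(\frac m{A\Delta}\Big).$$

This rule uses $L$ but not $b$.

**Theorem 2.** *Under (A1) and (A2), for every scheme,*

$$\mathbb E\|\hat f_{\hat m}-f_\beta\|^2\le\min_{m\in\mathcal M}\big\{3\|f_m-f_\beta\|^2+4\operatorname{pen}(m)\big\}+32(2+L)\Lambda^2\,\frac{2+\log_2N}N .$$

### 2.4 Two schemes

The first scheme is designed for fixed $J$. Choose a real $\theta$ for which the $D$ numbers $a_\sigma$ are distinct and nonzero. This only excludes finitely many proper subspaces of $\{\sum_j\theta_j=0\}$. Take

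$$A=\min_\sigma|a_\sigma|,\qquad w_\sigma=\prod_{\sigma'\ne\sigma}\frac{a_\sigma}{a_\sigma-a_{\sigma'}}.\tag{5}$$

These are the Lagrange weights at $0$ for the nodes $x_\sigma$. Thus $c_r=0$ for $r<D$, and $B(y)\le B(1)y^D$.

**Corollary 3.** *Under (A1) and (A2), for $\Delta\ge1$, the scheme (5) gives*

$$\mathbb E\|\hat f_{\hat m}-f_\beta\|^2\le C\big(N^{-2b/(2b+1)}+\Delta^{-2bD/(b+D)}\big),$$

*where $C$ depends only on $b$, $L$, $J$ and the chosen $\theta$.*

Formula (5) provides no control of $\Lambda$ or $A$ as $J$ grows. The second scheme gives up exact cancellation in exchange for this control.

**Theorem 4.** *There are absolute constants $n_0$ and $c_*>0$ such that, for every $n\ge n_0$, there is a scheme with*

$$A\ge c_*n^{3/2},\qquad\Lambda\le e^{21},\qquad B(1)\le e^{21}\exp\{-(n-4)!\}.$$

The order of $A$ is that of the largest possible $|a_\sigma|$, which is reached by the least squares contrast.

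**Corollary 5.** *Assume (A1), (A2), $J+1\ge n_0$ and $(J-3)!\ge\log N$. For every $\Delta>0$, the scheme of Theorem 4 gives*

$$\mathbb E\|\hat f_{\hat m}-f_\beta\|^2\le C\big(N^{-2b/(2b+1)}+(J^{3/2}\Delta)^{-2b}\big),$$

*where $C$ depends only on $b$ and $L$.*

## 3 Lower bounds and the critical number of visits

### 3.1 Two lower bounds

The first bound holds for every $N$, with a constant which does not depend on $J$.

**Theorem 6.** *Let $J\ge1$ and $J\Delta\ge1$. There are two laws of $(\alpha_1,\beta_1,G_1)$ satisfying (A1) and (A2) which give the same distribution to the data, and whose slope densities $f_+,f_-$ satisfy*

$$\mathcal R(N,J,\Delta)\ge\tfrac14\|f_+-f_-\|^2\ge c\,(DJ\Delta)^{-2bD/(b+D)}.$$

*The constant $c>0$ depends only on $b$ and $L$. Under both laws, $G_1$ belongs to one finite list of distributions, each with a smooth density and a characteristic function without zeros.*

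Each noise law in this example, if it were shared by all subjects, would therefore satisfy the assumptions of Dion (2014).

The second bound is a small-noise version of the classical deconvolution bound. We include its proof because we need its dependence on the design.

**Proposition 7.** *If $T=J^{3/2}\Delta\ge1$, then*

$$\mathcal R(N,J,\Delta)\ge c\Big(m_N^{-2b}+\big\{T^2\log(e+m_N/T)\big\}^{-b}\Big),$$

*with $c>0$ depending only on $b$ and $L$. This holds already in the submodel where $G_k=\mathcal N(0,1)$ for all $k$.*

Both bounds remain valid if the intercept is required to have a density, since an independent Gaussian variable can be added to it.

### 3.2 Fixed number of visits

Corollary 3, Theorem 6 and Proposition 7 together give the exact rate.

**Theorem 8.** *Fix $J\ge1$ and $b,L>0$, and let $D=(J+1)!$. Uniformly in $N\ge1$ and $\Delta\ge1$,*

$$\mathcal R(N,J,\Delta)\asymp N^{-2b/(2b+1)}+\Delta^{-2bD/(b+D)}.$$

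*In particular, the direct rate is attainable if and only if $\Delta\gtrsim N^{(1+b/D)/(2b+1)}$.*

For $b=2$, condition (2) asks for a follow-up of order $N^{1/5}$. With subject-specific noise, the required order is $N^{2/5}$ for two visits, $N^{4/15}$ for three, and $N^{13/60}$ for four.

### 3.3 Growing number of visits

**Theorem 9.** *Fix $b,L>0$. Let $J$ and $\Delta$ depend on $N$, with $J\Delta\ge1$, and let $N\to\infty$.*

*(i) Suppose that $J\ge3$ and $(J-3)!\ge\log N$. Then $\mathcal R(N,J,\Delta)=O(N^{-2b/(2b+1)})$ if and only if*

$$\liminf_{N\to\infty}\ J^{3/2}\Delta\,N^{-1/(2b+1)}>0.$$

*This condition is necessary even if the noise is known to be standard Gaussian.*

*(ii) Suppose that $(J+3)!\le\log N$. If $\mathcal R(N,J,\Delta)=O(N^{-2b/(2b+1)})$, then*

$$\frac{J\Delta}{N^{1/(2b+1)}(\log N)^a}\longrightarrow\infty\qquad\text{for every }a>0.$$

Let $J_N$ be the least integer with $J_N!\ge\log N$. Part (i) covers $J\ge J_N+3$ and part (ii) covers $J\le J_N-4$. The location of the transition does not depend on $b$.

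## 4 Comparisons with previous results

The closest work is Dion (2014). The two sets of assumptions are not nested. She needs no sub-Gaussian tails. We need neither a common noise law, nor its independence from the random effects, nor a nonvanishing characteristic function. Theorem 8 shows that, for fixed $J$, no estimator extends her conclusion to our model. Theorem 9 shows that a very slowly growing $J$ restores it. The gain of $\sqrt J$ over (2) is the usual gain of least squares over a difference of two observations; what is new is that it survives under (A2) alone.

Deconvolution methods for random coefficients in short panels are developed by Arellano and Bonhomme (2012) and Botosaru and Powell (2026), under independence restrictions which our model does not impose. McIntyre and Stefanski (2011) allow unknown subject-specific variances, with Gaussian errors. Proposition 7 follows the method of Fan (1991), in the small-noise setting discussed by Delaigle (2008).

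Jochmans and Weidner (2019) and Okui and Yanagi (2019) allow the noise to depend on the individual effect and remove the leading bias terms. Their panels grow polynomially with $N$, and their settings have no analogue of $\Delta$, so their conditions are not directly comparable with ours. For binomial mixtures, Lee and Kennedy (2026) show that an identification barrier governs the pointwise minimax rate until the number of trials reaches $\log N$. In Theorem 9, it is the factorial of the number of visits which has to reach $\log N$.

Several of our tools have known origins.

- Extrapolation in the noise level is the principle of SIMEX (Cook and Stefanski, 1994). Devanarayan and Stefanski (2002) generate the noise levels from contrasts of replicates, and Stefanski *et al.* (2005) use complex-valued pseudo-observations. Lei and Bickel (2021) use permuted contrasts to build exact tests.
- The proof of Theorem 6 combines the switching components of discrete tomography (see Hajdu and Tijdeman, 2001) with the signed form of de Finetti's theorem (see Kerns and Székely, 2006).
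- The proof of Theorem 4 uses the duality of optimal recovery (see Donoho, 1994) and an iterated propagation of smallness, in the spirit of Nazarov *et al.* (2005) and Buhovsky *et al.* (2022).

## 5 Concluding remarks

Under (A1) and (A2), heterogeneous noise lengthens the follow-up needed for the direct rate by a power of $N$ when $J$ is fixed. It does not change the order of this follow-up once $(J-3)!\ge\log N$.

Three limitations should be noted. Theorem 9 leaves six values of $J$ undecided. When $J^{3/2}\Delta=o(N^{1/(2b+1)})$, the bounds of Corollary 5 and Proposition 7 differ by a logarithmic factor. Finally, Theorem 4 is an existence result with very large constants, so it describes the limits of the model and does not yet provide a procedure for realistic sample sizes.

## 6 Proofs

We write $f=f_\beta$ and omit the index $k$ when only one subject is involved.

### 6.1 Moment bounds

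**Lemma 10.** *Under (A1) and (A2), for all $\sigma\in\mathfrak S$, integers $r\ge0$ and $x\ge0$,*

$$\mathbb E\big[|W_\sigma|^r\mid\beta\big]\le\mu_r,\qquad\sum_{r\ge0}\frac{\mu_rx^r}{r!}\le8e^{x^2}.\tag{6}$$

*Moreover, if a complex random variable $V$ satisfies $\mathbb E[|V|\mid\beta]\le\mu$, then*

$$\int_{\mathbb R}\big|\mathbb E[e^{iu\beta}V]\big|^2du\le2\pi\mu^2\|f\|^2.\tag{7}$$

*Proof.* Let $s_1,s_2$ be the Euclidean norms of $\operatorname{Re}\theta$ and $\operatorname{Im}\theta$, so that $s_1^2+s_2^2=1$. If $|W_\sigma|>y$, then $|\operatorname{Re}W_\sigma|>s_1y$ or $|\operatorname{Im}W_\sigma|>s_2y$. Given $(\alpha,\beta,G)$, each event has probability at most $2e^{-y^2/2}$ by Chernoff's bound. Integrating in $y$ gives the first inequality.

The series equals $4\mathbb Ee^{x\varrho}\le4e^{x^2}\mathbb Ee^{\varrho^2/4}=8e^{x^2}$. Finally, (7) follows from Plancherel's formula applied to $x\mapsto\mathbb E[V\mid\beta=x]f(x)$. $\square$

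### 6.2 Proof of Proposition 1

Let $W=\sum_j\theta_j\epsilon_j$. Every pair $(\beta,W_\sigma)$ has the law of $(\beta,W)$. Expanding the exponential, which (6) justifies, we get

$$\mathbb E\Psi(u)-f^*(u)=\sum_{r\ge0}\frac{c_r}{r!}\Big(\frac{iu}{A\Delta}\Big)^r\mathbb E[e^{iu\beta}W^r].$$

The triangle inequality in $\mathbb L^2([-m,m])$ and (7) yield

$$\|\mathbb E\hat f_m-f_m\|\le\|f\|\,B\big(m/(A\Delta)\big).\tag{8}$$

For $|u|\le A\Delta$ we have $|e^{iuZ_\sigma}|\le e^{|x_\sigma||W_\sigma|}$. By (6), $\mathbb E|e^{iuZ_\sigma}|^4\le8e^{16|x_\sigma|^2}$, and Minkowski's inequality gives

$$\mathbb E|\Psi(u)|^4\le8\Lambda^4.\tag{9}$$

Therefore $\xi_m:=\|\hat f_m-\mathbb E\hat f_m\|^2$ satisfies

$$\mathbb E\xi_m\le\frac1{2\pi N}\int_{-m}^m\mathbb E|\Psi(u)|^2du\le\frac{\sqrt8}\pi\Lambda^2\frac mN\le\Lambda^2\frac mN.\tag{10}$$

The MISE equals $\|f_m-f\|^2+\|\mathbb E\hat f_m-f_m\|^2+\mathbb E\xi_m$, which proves the result. $\square$

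### 6.3 Proof of Theorem 2

**Lemma 11.** *For $m\in\mathcal M$, $\ \mathbb E\big(\xi_m-2\Lambda^2m/N\big)_+\le(4+2L)\Lambda^2/N$.*

*Proof.* We work in $\mathbb L^2([-m,m],du/2\pi)$, with scalar product $\langle\cdot,\cdot\rangle_m$. With $X_k=\Psi_k-\mathbb E\Psi_k$, we have $\xi_m=N^{-2}\sum_{k,l}\langle X_k,X_l\rangle_m$. The diagonal and off-diagonal sums are uncorrelated, so

$$\operatorname{Var}\xi_m\le N^{-3}\,\mathbb E\|X_1\|_m^4+2N^{-2}\,\mathbb E|\langle X_1,X_2\rangle_m|^2.$$

By (9), $\mathbb E\|X_1\|_m^4\le16\,\mathbb E\|\Psi_1\|_m^4\le128\Lambda^4m^2/\pi^2$. Centering one variable at a time reduces the second moment, hence

$$\mathbb E|\langle X_1,X_2\rangle_m|^2\le\mathbb E|\langle\Psi_1,\Psi_2\rangle_m|^2=\frac1{4\pi^2}\iint_{[-m,m]^2}\big|\mathbb E[\Psi(u)\overline{\Psi(v)}]\big|^2du\,dv.$$

The kernel has the expansion

$$\mathbb E[\Psi(u)\overline{\Psi(v)}]=\sum_{\sigma,\sigma'}w_\sigma\overline{w_{\sigma'}}\sum_{r,s\ge0}\frac{(iux_\sigma)^r(-iv\overline{x_{\sigma'}})^s}{r!\,s!\,(A\Delta)^{r+s}}\,\mathbb E\big[e^{i(u-v)\beta}W_\sigma^r\overline{W_{\sigma'}}^{\,s}\big].$$

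By Hölder's inequality and (7), the last expectation has norm at most $\sqrt{4\pi m}\,\mu_{r+s}\|f\|$ in $\mathbb L^2([-m,m]^2)$. By the binomial formula and (6),

$$\sum_{r,s}\frac{|x_\sigma|^r|x_{\sigma'}|^s}{r!\,s!}\mu_{r+s}\le8e^{(|x_\sigma|+|x_{\sigma'}|)^2}\le8e^{2|x_\sigma|^2+2|x_{\sigma'}|^2}.$$

The kernel thus has norm at most $8\Lambda^2\sqrt{4\pi m}\|f\|$. We obtain

$$\operatorname{Var}\xi_m\le\Lambda^4\big(13m^2N^{-3}+41m\|f\|^2N^{-2}\big).$$

Apply $(y-t)_+\le y^2/(4t)$ with $y=\xi_m-\mathbb E\xi_m$ and $t=\Lambda^2m/N$. The lemma follows from (10), $m\le N$ and $\|f\|^2\le L/(2\pi)$. $\square$

The rest is the usual penalization argument, as in Dion (2014, Section 6.6). The estimator $\hat f_m$ minimizes $\gamma(t)=\|t\|^2-2\operatorname{Re}\langle t,\hat f_{\bar m}\rangle$ over the functions with spectrum in $[-m,m]$, and the minimum is $-\|\hat f_m\|^2$. Hence $\gamma(\hat f_{\hat m})+\operatorname{pen}(\hat m)\le\gamma(f_m)+\operatorname{pen}(m)$ for every $m\in\mathcal M$. With $m'=\max(m,\hat m)$, this implies

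$$\|\hat f_{\hat m}-f\|^2\le\|f_m-f\|^2+2\|\hat f_{\hat m}-f_m\|\,\|\hat f_{m'}-f_{m'}\|+\operatorname{pen}(m)-\operatorname{pen}(\hat m).$$

The product term is at most $\frac12\|\hat f_{\hat m}-f\|^2+\frac12\|f_m-f\|^2+4\|\hat f_{m'}-f_{m'}\|^2$. By (8),

$$8\|\hat f_{m'}-f_{m'}\|^2\le2\operatorname{pen}(m')+16\big(\xi_{m'}-2\Lambda^2m'/N\big)_+.$$

Since $\operatorname{pen}(m')\le\operatorname{pen}(m)+\operatorname{pen}(\hat m)$, we conclude that

$$\|\hat f_{\hat m}-f\|^2\le3\|f_m-f\|^2+4\operatorname{pen}(m)+16\sum_{l\in\mathcal M}\big(\xi_l-2\Lambda^2l/N\big)_+.$$

Lemma 11 and $|\mathcal M|\le2+\log_2N$ complete the proof. $\square$

### 6.4 Two lemmas for Theorem 4

The first lemma improves a bound on a holomorphic function near well separated points where the function is small.

**Lemma 12.** *Let $\rho>0$, $0<\eta\le1$, $\ell\ge\lambda\ge\log(2e^3/\eta)$ and $\kappa=\lfloor\ell/\lambda\rfloor$. Let $F$ be holomorphic near the disc $\{|\zeta-z|\le4\rho\}$ and bounded by $e^\ell$ on this disc. Suppose that there are points $z_1,\dots,z_\kappa$ with*

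$$|z_j-z|\le\rho,\qquad|z_j-z_l|\ge\eta\rho|j-l|/\kappa,\qquad|F(z_j)|\le1.$$

*Then $|F(z)|\le\exp\{(1-\frac1{3\lambda})\ell\}$.*

*Proof.* The Lagrange interpolant $P$ of $F$ at these points satisfies

$$|P(z)|\le\sum_{j=1}^\kappa\frac{(\kappa/\eta)^{\kappa-1}}{(j-1)!(\kappa-j)!}=\Big(\frac2\eta\Big)^{\kappa-1}\frac{\kappa^\kappa}{\kappa!}\le\Big(\frac{2e}\eta\Big)^\kappa\le e^{\ell-2\kappa}.$$

Hermite's remainder formula reads

$$F(z)-P(z)=\frac1{2\pi i}\oint_{|\zeta-z|=4\rho}\frac{F(\zeta)}{\zeta-z}\prod_{j=1}^\kappa\frac{z-z_j}{\zeta-z_j}\,d\zeta,$$

so that $|F(z)-P(z)|\le3^{-\kappa}e^\ell$. As $e^{-2}+1/3<1/2$, we get $|F(z)|\le2^{-\kappa}e^\ell$. Finally, $\kappa\ge\ell/(2\lambda)$ and $(\log2)/2>1/3$. $\square$

The second lemma builds the contrast. Its permuted values come close to every lattice point in a disc with radius of order $n^2$. In the smaller disc of radius $n^{3/2}$, they form a cluster of nearly factorial size at every lattice point.

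**Lemma 13.** *For $n$ large enough, set $q=\lfloor n/40\rfloor$ and $R=q^2$. There is $\vartheta\in\mathbb C^n$, with $\sum_j\vartheta_j=0$ and Euclidean norm $|\vartheta|\le17\sqrt n$, such that $S=\{\sum_j\vartheta_j\sigma(j):\sigma\in\mathfrak S\}$ has the following properties for every $z\in\mathbb Z+i\mathbb Z$.*

*(a) If $|z|\le R$, the horizontal segment $z+[-\frac14,\frac14]$ meets $S$.*

*(b) If $|z|\le n^{3/2}$ and $\kappa$ is an integer with $1\le\kappa\le n!/(1024n^4)$, this segment contains $\kappa$ points of $S$ whose consecutive gaps are at least $n^{-12}/\kappa$.*

*Proof.* We view $\sigma$ as placing coordinate $j$ at time $\sigma(j)$.

*Step 1: a lattice contrast.* Let $Q=\lceil8\sqrt n\rceil$. Define $v\in\mathbb C^n$ as follows.

- There are $4q$ *bulk* coordinates: $q$ for each of the values $1,-1,i,-i$.
- There are four *tuning pairs*, with values $(1,-1)$, $(i,-i)$, $(Q,-Q)$ and $(iQ,-iQ)$.
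- The remaining coordinates are zero.

For a placement $\pi$ of the bulk coordinates at distinct times, let $s(\pi)=\sum_{j\text{ bulk}}v_j\pi(j)$. We claim that, if $z\in\mathbb Z+i\mathbb Z$ and $|z-s(\pi)|\le2n^{3/2}$, then

$$\#\Big\{\sigma\text{ extending }\pi:\sum_jv_j\sigma(j)=z\Big\}\ge(n/4)^4(n-4q-8)!.\tag{11}$$

Indeed, let $y$ be the real or the imaginary part of $z-s(\pi)$. Choose an integer $d\in[y/Q-2,y/Q+2]$ different from $0$ and from $y/Q$. Then $y=Qd+d'$, with $0<|d|,|d'|\le n/2$. It suffices to place each tuning pair at two times whose difference is the corresponding integer.

There are at least $n/2$ ordered pairs of times with this difference. At most $4q+6$ times are already occupied, and each excludes at most two pairs. At least $n/4$ choices therefore remain for each tuning pair. The zero coordinates can then be placed in any order, which proves (11).

*Step 2: the large disc.* Place the real bulk coordinates at the times $0,\dots,2q-1$ and the imaginary ones at $2q,\dots,4q-1$. By adjacent transpositions, the real and imaginary parts of $s(\pi)$ can separately take all the values $-q^2,-q^2+2,\dots,q^2$. By (11), every lattice point $z$ with $|z|\le R$ equals $\sum_jv_j\sigma(j)$ for some $\sigma$.

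*Step 3: the small disc.* For a uniform placement $\pi$, the variance formula for linear rank statistics gives $\mathbb E|s(\pi)|^2=4q\,n(n+1)/12\le n^3/2$. At least half of the $n!/(n-4q)!$ placements thus satisfy $|s(\pi)|\le n^{3/2}$. By (11), every lattice point $z$ with $|z|\le n^{3/2}$ is attained by at least

$$\frac12\,\frac{n!}{(n-4q)!}\,(n/4)^4(n-4q-8)!\ \ge\ \frac{n!}{512n^4}$$

permutations.

*Step 4: separating the permutations.* Let $p=n^5n!$, and draw $\omega_0,\dots,\omega_J$ independently and uniformly in $\{1,\dots,p\}$. Two distinct permutations give the same value to $\sum_j\omega_j\sigma(j)$ with probability at most $1/p$. We can thus fix $\omega$ so that at most $(n!)^2/p=n!/n^5$ permutations share their value with another one. Let $\bar\omega$ be the mean of the $\omega_j$, and put

$$\vartheta_j=v_j+\frac{\omega_j-\bar\omega}{2n^2p}.$$

The conditions on the sum and on the norm hold for large $n$. Each $\sum_j\vartheta_j\sigma(j)$ differs from $\sum_jv_j\sigma(j)$ by a real number of modulus at most $1/4$. Hence Step 2 gives (a).

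By Step 3, for $|z|\le n^{3/2}$ the segment contains $P\ge n!/(1024n^4)$ points of $S$, with gaps at least $1/(2n^7n!)$. Keeping one point out of every $\lfloor P/\kappa\rfloor$ gives $\kappa$ points with gaps at least $1/(4096n^{11}\kappa)$. For large $n$ this proves (b). $\square$

### 6.5 Proof of Theorem 4

Throughout, $n$ exceeds a sufficiently large absolute constant. Take $\theta=\vartheta/|\vartheta|$ and $A=R/|\vartheta|$, so that $A\ge c_*n^{3/2}$. The nodes $x_\sigma$ are then the numbers $R/\zeta$, $\zeta\in S\setminus\{0\}$. Let $K=(n-4)!$.

We first show that every polynomial $g$ such that

$$|g(x_\sigma)|\le e^{4|x_\sigma|^2}\quad(\sigma\in\Sigma),\qquad|g(x)|\le8e^{K+|x|^2}\quad(x\in\mathbb C)\tag{12}$$

satisfies $|g(0)|\le e^{21}$. Put $F(\zeta)=g(R/\zeta)$ and $\Phi(r)=\sup_{|\zeta|\ge r}|F(\zeta)|$. By the maximum principle, this supremum is attained on the circle $|\zeta|=r$, and $|g(0)|\le\Phi(r)$.

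*Step 1: using the clusters.* Let $r_0=n^{3/2}/2$. For $|\zeta|\ge r_0$ we have $|R/\zeta|^2\le n/4$. By (12), $|F|\le e^n$ at the points of $S$ in this region, and $\Phi(r_0)\le e^{n+K}$.

Set $\lambda=n^{1/4}$ and $\ell_s=(1-\frac1{3\lambda})^sK$. Let $s_1$ be the first index with $\ell_{s_1}<\lambda$. Then $s_1\le3\lambda\log K+1=o(n^{3/2})$, so that $r_0+4s_1+1\le n^{3/2}$. We prove by induction that

$$\Phi(r_0+4s)\le e^{n+\ell_s},\qquad0\le s\le s_1.$$

Assume this for some $s<s_1$, and let $|z|=r_0+4(s+1)$. The disc of radius $4$ about $z$ lies in $\{|\zeta|\ge r_0+4s\}$. The integer $\kappa=\lfloor\ell_s/\lambda\rfloor$ satisfies

$$1\le\kappa\le(n-4)!/n^{1/4}\le n!/(1024n^4).$$

Apply Lemma 13(b) at a lattice point nearest to $z$. It provides $\kappa$ points of $S$ within distance $1/\sqrt2+1/4<1$ of $z$. Lemma 12, applied to $e^{-n}F$ with $\rho=1$ and $\eta=n^{-12}$, gives $|F(z)|\le e^{n+\ell_{s+1}}$. This completes the induction, and shows that

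$$\Phi(n^{3/2})\le e^{2n}.\tag{13}$$

*Step 2: using the large disc.* By (12), $|F|\le e^{16}$ at the points of $S$ of modulus at least $R/2$. Now set

$$\ell'_s=(14/15)^s\,2n,\qquad\kappa_s=\lfloor\ell'_s/5\rfloor,\qquad r'_0=R/2,\qquad r'_{s+1}=r'_s+4\kappa_s.$$

All these radii are at most $R/2+24n$. Let $s_2$ be the first index with $\ell'_{s_2}<5$. We claim that $\Phi(r'_s)\le e^{16+\ell'_s}$ for $s\le s_2$. For $s=0$ this follows from (13), because $R/2\ge n^{3/2}$.

Assume the claim for some $s<s_2$. Let $|z|=r'_{s+1}$, and let $z'$ be a lattice point nearest to $z$. The points $z'+j-1$, $1\le j\le\kappa_s$, have modulus at most $R/2+25n\le R$. Lemma 13(a) provides points $z_j\in S$ within $1/4$ of them. They satisfy $|z_j-z|\le\kappa_s$ and $|z_j-z_l|\ge|j-l|/2$. Lemma 12, applied to $e^{-16}F$ with $\rho=\kappa_s$, $\eta=1/2$ and $\lambda=5$, proves the claim for $s+1$. Taking $s=s_2$ gives $|g(0)|\le e^{21}$.

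*Step 3: duality.* To a polynomial $g=\sum_rg_rx^r$, associate

$$Ug=\Big(\big(e^{-4|x_\sigma|^2}g(x_\sigma)\big)_{\sigma\in\Sigma},\ \big(e^{-K}g_r\,r!/\mu_r\big)_{r\ge0}\Big).$$

The map $U$ is linear and injective, with values in the space of sequences tending to zero. If $\|Ug\|_\infty\le1$, then (12) holds by (6). The functional $Ug\mapsto g(0)$ thus has norm at most $e^{21}$.

By the Hahn–Banach theorem, this functional is represented by a sequence $((w'_\sigma),(d_r))$ with $\sum|w'_\sigma|+\sum|d_r|\le e^{21}$. Put $w_\sigma=w'_\sigma e^{-4|x_\sigma|^2}$. Then $\Lambda\le e^{21}$. Taking $g(x)=x^r$ gives $c_r=-d_re^{-K}r!/\mu_r$, whence $B(1)=e^{-K}\sum|d_r|\le e^{21-K}$. In particular $|c_0|<1$, so the weights are not all zero. $\square$

### 6.6 Proof of Corollaries 3 and 5

For every $m_*\in[\min(1,\bar m),\bar m]$, the set $\mathcal M$ contains a point $m$ of $[m_*/2,m_*]$. We use this point in Theorem 2, whose last term is $O(m_N^{-2b})$ in both cases.

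For Corollary 3, take $m_*=\min(m_N,\Delta^{D/(b+D)},A\Delta)$. Each of $m^{-2b}$, $m/N$ and $(m/\Delta)^{2D}$ is then bounded by a constant times $m_N^{-2b}+\Delta^{-2bD/(b+D)}$.

For Corollary 5, take $m_*=\min(m_N,A\Delta)$, and use $A\Delta\ge c_*T$, $\Lambda\le e^{21}$ and $B(1)\le e^{21}/N$. $\square$

### 6.7 Proof of Theorem 6

Put

$$\tau=DJ\Delta\ge D,\qquad m=103\,\tau^{D/(b+D)},\qquad h=\min(1/\tau,\pi/m).$$

We identify $\sigma$ with the vector $(\sigma(0),\dots,\sigma(J))$, and write $\iota=(0,\dots,J)$.

*Step 1: an invisible signed measure.* On $\mathbb R\times\mathbb R^n$, let $\nu$ be the convolution of the $D$ measures

$$\delta_{(0,0)}-\delta_{(h,-h\Delta\sigma)},\qquad\sigma\in\mathfrak S.$$

It has finite support in $[0,1]\times[-1,0]^n$ and total variation at most $2^D$. Its first marginal is $(\delta_0-\delta_h)^{\star D}$. Permuting the last $n$ coordinates permutes the factors, and so leaves $\nu$ unchanged.

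The linear map $\Pi(y,v)=y\Delta\iota+v$ sends the factor $\sigma=\iota$ to the zero measure. The image of $\nu$ under $\Pi$ is therefore zero.

*Step 2: passage to i.i.d. errors.* For $v\in[-1,0]^n$ and $I\subset\{0,\dots,J\}$, define the probability law

$$H_{v,I}=\frac{(n+1)\delta_0+\sum_{j\in I}\delta_{v_j}}{n+1+|I|}.$$

We have

$$\sum_I(-1)^{n-|I|}(n+1+|I|)^nH_{v,I}^{\otimes n}=\sum_{\sigma\in\mathfrak S}\delta_{(v_{\sigma(0)},\dots,v_{\sigma(J)})}.\tag{14}$$

To see this, expand the tensor powers. A product involving exactly the indices in $I_0$ occurs for every $I\supset I_0$, and the signs cancel unless $I_0=\{0,\dots,J\}$.

By symmetry, each atom of $\nu$ can be replaced by its average over the permutations of the last $n$ coordinates. Using (14) and $2^n(2n+1)^n/n!\le(6e)^n$, we obtain a finite sum

$$\nu=\sum_l\gamma_l\,\delta_{y_l}\otimes H_l^{\otimes n},\qquad\Gamma:=\sum_l|\gamma_l|\le2^D(6e)^n,\qquad\sum_l\gamma_l=0.$$

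Here $y_l\in[0,1]$, and $H_l$ is a probability law on $[-1,0]$ with $H_l(\{0\})>1/2$.

Let $\alpha^{(l)}$ be the mean of $H_l$. Let $G^{(l)}$ be the centered version of $H_l$, convolved with $\mathcal N(0,1/4)$. This law has a smooth density, and it satisfies (A2) by Hoeffding's lemma. Its characteristic function has no zeros, because $H_l$ has an atom of mass greater than $1/2$.

*Step 3: the two models.* Let $f_0$ be a Cauchy density whose scale is large enough that $f_0\in\mathcal A_b(L/4)$. Fix a real Schwartz function $\chi\ne0$ with spectrum in $[-\frac12,\frac12]$, small enough that $|\chi(x-y)|\le f_0(x)$ for all $x\in\mathbb R$ and $y\in[0,1]$. Let $g(x)=t\chi(x)\cos(mx)$, where $t\in(0,1]$ is chosen below.

Draw a label $l$ and a slope $\beta=x$ with joint density

$$p_\pm(l,x)=\Gamma^{-1}\big\{|\gamma_l|f_0(x)\pm\gamma_lg(x-y_l)\big\},$$

and set $(\alpha,G)=(\alpha^{(l)},G^{(l)})$. Both $p_+$ and $p_-$ are nonnegative and have total mass one. The slope densities are

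$$f_\pm=f_0\pm\phi,\qquad\phi=\Gamma^{-1}(\delta_0-\delta_h)^{\star D}\star g.$$

The observations of one subject are distributed as $\Pi(\beta,V)$ plus an independent $\mathcal N(0,I_n/4)$ vector, where $V$ has law $H_l^{\otimes n}$ given $(l,\beta)$. The two laws of $(\beta,V)$ differ by $2\Gamma^{-1}\nu\star(g(x)dx\otimes\delta_0)$. By Step 1, the image of this measure under $\Pi$ is zero. The two models thus give the same distribution to the data. Since $\|\hat f-f_+\|^2+\|\hat f-f_-\|^2\ge2\|\phi\|^2$ for any $\hat f$, we have $\mathcal R\ge\|\phi\|^2$ provided that $f_\pm\in\mathcal A_b(L)$.

*Step 4: separation and regularity.* On the spectrum of $g$ we have $||u|-m|\le1/2$. We use $mh\le\pi$ and the inequality $\sin(\pi y/2)\ge\min(y,2-y)$ on $[0,2]$. They give $|\sin(uh/2)|\ge(m-\frac12)h/\pi$ on this spectrum. Hence

$$\|\phi\|\ge E\,\|g\|=E\,\frac{t\|\chi\|}{\sqrt2},\qquad E=(6e)^{-n}\Big(\frac{(m-\frac12)h}\pi\Big)^D.$$

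If $h=1/\tau$, then $(m-\frac12)/\pi\ge m/(2\pi)\ge6e\,\tau^{D/(b+D)}$. As $D\ge n$, this gives $E\ge\tau^{-bD/(b+D)}\ge m^{-b}$.

If $h=\pi/m$, then $m\ge\pi\tau\ge D$, and

$$E=(6e)^{-n}\Big(1-\frac1{2m}\Big)^D\ge\tfrac12(6e)^{-n}\ge C_bm^{-b},\qquad C_b=\tfrac12\inf_{r\ge0}\,(r!)^b(6e)^{-r}\in(0,1).$$

In both cases $E\ge C_bm^{-b}$. We can thus choose $t$ so that $\|\phi\|=c'm^{-b}$, where $c'>0$ depends only on $b,L$ and satisfies $2^{b+1}\pi c'^2\le L/4$. Since $1+u^2\le2m^2$ on the spectrum of $\phi$, we get $\phi\in\mathcal A_b(L/4)$, and so $f_\pm\in\mathcal A_b(L)$. Finally, $\|\phi\|^2=c'^2\,103^{-2b}\,\tau^{-2bD/(b+D)}$. $\square$

### 6.8 Proof of Proposition 7

Take $\alpha_k=0$ and $G_k=\mathcal N(0,1)$. The statistics $\sum_jt_jY_{k,j}/\sum_jt_j^2$ are sufficient. Their density is $f\star\varphi_s$, where $\varphi_s$ is the $\mathcal N(0,s^2)$ density and $s^{-2}=\sum_jt_j^2\in[T^2/3,T^2]$. In particular, $1/T\le s\le\sqrt3$.

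Let $\psi$ be the Meyer wavelet. It is a real Schwartz function, its integer translates are orthonormal, and its spectrum lies in $\{2\le|u|\le9\}$. With $f_0$ as above and an integer $m\ge1$, put

$$\psi_l(x)=\gamma m^{-b}\psi(mx-l),\qquad f_\omega=f_0+\sum_{l=1}^m\omega_l\psi_l,\qquad\omega\in\{0,1\}^m.$$

The $\psi_l$ are orthogonal, have integral zero, and satisfy $\|\psi_l\|^2=\gamma^2m^{-2b-1}$. Moreover, $\sum_{l=1}^m|\psi(mx-l)|\le C/(1+x^2)$ uniformly in $m$. For a small $\gamma=\gamma(b,L)$, every $f_\omega$ is therefore a density in $\mathcal A_b(L)$ with $f_\omega\ge f_0/2$. It follows that $f_\omega\star\varphi_s(x)\ge c/(1+x^2)$.

The Fourier transform of $\psi_l\star\varphi_s$ is supported in $\{2m\le|u|\le9m\}$. Both it and its derivative are bounded by $C\gamma m^{-b-1}e^{-s^2u^2/4}$. If $\omega$ and $\omega'$ differ only at $l$, Plancherel's formula gives

$$\chi^2(f_{\omega'}\star\varphi_s,f_\omega\star\varphi_s)\le C\int(1+x^2)(\psi_l\star\varphi_s)^2(x)\,dx\le C'm^{-2b-1}e^{-2m^2/T^2}.$$

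We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). If the $\chi^2$ divergences between the data distributions at neighboring vertices of $\{0,1\}^m$ are bounded by a constant, then the minimax Hamming risk is at least a constant times $m$. By orthogonality of the $\psi_l$, we obtain $\mathcal R\ge cm^{-2b}$ whenever

$$(m_N/m)^{2b+1}e^{-2m^2/T^2}\le1.$$

This condition holds for $m=\lceil m_N\rceil$ and for $m=\lceil T\sqrt{(b+1)\log(e+m_N/T)}\,\rceil$. These two choices give the two terms of the bound. $\square$

### 6.9 Proof of Theorem 9

(i) The assumption forces $J\to\infty$, so sufficiency follows from Corollary 5. For necessity, put $y=m_N/T$. Proposition 7 gives $m_N^{2b}\mathcal R\ge c\{y^2/\log(e+y)\}^b$, already for Gaussian noise. The right-hand side is bounded only if $y$ is bounded.

(ii) Let $t=\max(1,J\Delta/m_N)$, so that $DJ\Delta\le Dtm_N$. Theorem 6 gives

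$$m_N^{2b}\,\mathcal R\ge c\,(\Omega/t)^{2b},\qquad\Omega=D^{-1}m_N^{b/(b+D)}.$$

The direct rate thus forces $t\ge c'\Omega$ for some $c'>0$.

The quantity $\Omega$ decreases with $J$. To bound it from below, we may take the largest $J$ such that $(J+3)!\le\log N$. For this value, $n\to\infty$, $\log N\ge n^2D$ and $\log N<(n+3)!$. Therefore

$$\log\Omega\ge\frac{b\,n^2}{(b+1)(2b+1)}-n\log n,\qquad\log\log N=O(n\log n).$$

Hence $\Omega/(\log N)^a\to\infty$ for every $a>0$. In particular, $t=J\Delta/m_N$ for large $N$, and the result follows. $\square$
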